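# A direct proof of strong convergence for the monotone inclusion problem in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ugwunnadi, Izuchukwu and Mewomo studied a Halpern-type proximal point algorithm in a complete CAT(0) space, built from a nonexpansive mapping and finitely many monotone operators with the range condition. Their theorem states that the algorithm converges strongly to a common solution, provided one exists and the parameters satisfy Wittmann's conditions. We give a short, self-contained proof under the same hypotheses. We compare the iterates with one of their own subsequences, along which the distance to the anchor tends to its lower limit. One application of the CAT(0) inequality then shows that they form a Cauchy sequence. The proof needs no Δ-convergence, demiclosedness principle, metric projection, Browder path or Banach limit. It also identifies the limit as the common solution nearest to the anchor.

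**Keywords** Halpern iteration · CAT(0) space · Monotone inclusion problem · Resolvent · Nonexpansive mapping

**Mathematics Subject Classification** 47H05 · 47H09 · 47H10 · 47J25

## 1 Introduction

A metric space $(X,d)$ is *geodesic* if any two of its points are the endpoints of an isometric copy of a compact interval. It is a *CAT(0) space* if, in addition, two points on a geodesic triangle are never farther apart than the corresponding points on the Euclidean triangle with the same side lengths. Geodesic segments are then unique. For $t\in[0,1]$, we write $tx\oplus(1-t)y$ for the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$. A mapping $T:X\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$, and $F(T)$ denotes its fixed point set.

Following Berg and Nikolaev [6], we write $\overrightarrow{xy}$ for the pair $(x,y)$ and put

$$
\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big). \tag{1.1}
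$$

The dual space $X^*$ of Ahmadi Kakavandi and Amini [1] consists of the classes $[t\overrightarrow{ab}]$, where $t\in\mathbb R$ and $a,b\in X$. They act on pairs by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and two classes are equal exactly when their actions agree. The zero element is $0=[t\overrightarrow{aa}]$, for any $t$ and $a$.

An operator $A:X\to2^{X^*}$ is *monotone* if

$$
\langle z^*,\overrightarrow{wz}\rangle\ge\langle w^*,\overrightarrow{wz}\rangle\qquad\text{whenever } z^*\in Az,\ w^*\in Aw.
$$

Its *resolvent* of order $\lambda>0$ is given by

$$
J_\lambda x=\big\{z\in X:\ [\tfrac1\lambda\overrightarrow{zx}]\in Az\big\}.
$$

The *range condition* requires $J_\lambda x\neq\emptyset$ for all $x\in X$ and $\lambda>0$ (see [14]).

The monotone inclusion problem asks for a point of $A^{-1}(0)=\{x:0\in Ax\}$. For a maximal monotone operator with a zero in a Hilbert space, iterating the resolvent gives weak convergence (Rockafellar [18]), but not always strong convergence (Güler [11]). Kamimura and Takahashi [13] obtained strong convergence by adding an anchor point, and Ranjbar and Khatibzadeh [17] did the same in complete CAT(0) spaces. Ugwunnadi, Izuchukwu and Mewomo [22] then considered a nonexpansive mapping $T$ together with monotone operators $A_1,\dots,A_N$, whose resolvents we denote by $J^1_\lambda,\dots,J^N_\lambda$. Their algorithm is

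$$
\begin{cases}
y_n=J_\lambda^N\circ\cdots\circ J_\lambda^1(x_n),\\
x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ty_n,\quad n\ge1,
\end{cases} \tag{1.2}
$$

where $u,x_1\in X$ and $\{\alpha_n\}\subset[0,1]$ satisfies

- C1: $\lim_{n\to\infty}\alpha_n=0$,
- C2: $\sum_{n\ge1}\alpha_n=\infty$,
- C3: $\sum_{n\ge2}|\alpha_n-\alpha_{n-1}|<\infty$.

Their main result [22, Theorem 3.2] is the convergence assertion of Theorem 3.2 below. Their argument uses Δ-convergent subsequences, the demiclosedness principle and a division into two cases based on Maingé's lemma.

Algorithm (1.2) is an instance of Halpern's iteration [12]

$$
x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Sx_n,\quad n\ge1, \tag{1.3}
$$

for a single nonexpansive mapping $S$. When $F(S)\ne\emptyset$ and C1–C3 hold, the convergence of (1.3) is due to Wittmann [23] in Hilbert spaces and to Saejung [19] in complete CAT(0) spaces. The theorem of [22] can therefore be deduced from Saejung's theorem and a standard fact about fixed points of compositions. That deduction leaves all the difficulty in the convergence of (1.3). The proofs of this convergence known to us take one of three routes.

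1. One constructs the projection of $u$ onto $F(S)$ and compares the iterates with it, using weak compactness (or its Δ-analogue) and demiclosedness. See [23], the textbook account [5, Theorem 30.1] and its recent formalization [4].
2. One constructs the Browder path $z_t=tu\oplus(1-t)Sz_t$, proves that it converges, and compares the iterates with it. Shioji and Takahashi [20] and Saejung [19] make the comparison with Banach limits. Kohlenbach and Leuştean [16] remove the Banach limits but keep the path.
3. One works with an approximate projection and replaces weak compactness by quantitative estimates on approximate fixed points. The Cauchy property then follows from metastability. See Kohlenbach [15], Ferreira, Leuştean and Pinto [10] and, for CAT(0) spaces, Dinis and Pinto [8].

In this paper we show that no such auxiliary object has to be constructed. A subsequence $\{v_k\}$ of $\{x_n\}$ with $d(u,v_k)\to\liminf_n d(u,x_n)$ serves in its place. The numbers $\limsup_k d^2(x_n,v_k)$ obey the usual Halpern recursion, and the choice of $\{v_k\}$ supplies the sign condition that the three routes work to establish. The only compactness used is that of bounded real sequences.

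To our knowledge, this comparison (Step 2 in the proof of Theorem 3.1) is new. It has two clear antecedents besides the works above. The function $\limsup_k d(\cdot,v_k)$ comes from Edelstein's asymptotic center [9], although we need no result about its minimizer. Deriving a Cauchy property from distances to the anchor is the idea of Halpern's proof [12] that the path $z_t$ converges. The remaining steps are standard, and we prove them too, so that the main theorem rests only on the definitions above.

## 2 Preliminary

The three lemmas of this section are known. The first collects textbook inequalities (see [3]).

**Lemma 2.1** *Let $X$ be a CAT(0) space, $x,y,z,w\in X$ and $s,t\in[0,1]$. Then*

(i) $d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$,

(ii) $d(tx\oplus(1-t)y,\ sx\oplus(1-s)z)\le(1-t)d(y,z)+|t-s|\,d(x,z)$,

(iii) $2\langle\overrightarrow{xy},\overrightarrow{zw}\rangle\le d^2(x,y)+d^2(z,w)$.

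*Proof* Both (i) and the case $s=t$ of (ii) are identities in the Euclidean plane, so they follow by comparison for the triangle with vertices $x,y,z$. Changing $s$ moves the second point in (ii) a distance $|t-s|\,d(x,z)$ along $[x,z]$, which gives the general case. If $m$ is the midpoint of $[x,w]$, then (i) gives

$$
d^2(y,z)\le2d^2(m,y)+2d^2(m,z)\le d^2(x,y)+d^2(w,y)+d^2(x,z)+d^2(w,z)-d^2(x,w).
$$

By (1.1), this is (iii). □

The next facts are due to Khatibzadeh and Ranjbar [14]; see also [22, Remark 2.10].

**Lemma 2.2** *Let $X$ be a CAT(0) space, let $A:X\to2^{X^*}$ be monotone with the range condition, and let $\lambda>0$. Then $J_\lambda$ is a single-valued nonexpansive mapping of $X$, $F(J_\lambda)=A^{-1}(0)$, and*

$$
d^2(J_\lambda x,p)\le d^2(x,p)-d^2(x,J_\lambda x)\qquad(x\in X,\ p\in A^{-1}(0)). \tag{2.1}
$$

*Proof* Let $z\in J_\lambda x$ and $w\in J_\lambda y$. Monotonicity gives $\langle\overrightarrow{zx},\overrightarrow{wz}\rangle\ge\langle\overrightarrow{wy},\overrightarrow{wz}\rangle$, which by (1.1) reads

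$$
2d^2(z,w)\le d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w). \tag{2.2}
$$

By Lemma 2.1(iii), the right side is at most $d^2(x,y)+d^2(z,w)$. Hence $d(z,w)\le d(x,y)$, so $J_\lambda$ is single-valued and nonexpansive. By definition, $p\in J_\lambda p$ means $0\in Ap$. Taking $y=w=p$ in (2.2) gives (2.1). □

The last lemma is a form of Xu's lemma [24].

**Lemma 2.3** *Let $\{\alpha_n\}\subset[0,1]$ satisfy C2, let $\{b_n\}$ be a bounded real sequence, and let $c_n\ge0$ with $\sum c_n<\infty$. If real numbers $a_n$ satisfy*

$$
a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n
$$

*for all large $n$, then $\limsup_n a_n\le\limsup_n b_n$.*

*Proof* Fix a large $m$ and put $B_m=\sup_{j\ge m}b_j$. Induction on $n\ge m$ gives

$$
a_n-B_m\le(a_m-B_m)\prod_{j=m}^{n-1}(1-\alpha_j)+\sum_{j=m}^{n-1}c_j .
$$

The product tends to $0$ by C2, since $0\le 1-\alpha_j\le e^{-\alpha_j}$. Let $n\to\infty$ and then $m\to\infty$. □

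## 3 Main results

We begin with a single mapping. Neither completeness nor the existence of a fixed point is assumed here.

**Theorem 3.1** *Let $X$ be a CAT(0) space, let $S:X\to X$ be nonexpansive, and let $u,x_1\in X$. Let $\{x_n\}$ be given by (1.3), where $\{\alpha_n\}\subset[0,1]$ satisfies C1–C3. If $\{x_n\}$ is bounded, then $d(x_n,Sx_n)\to0$ and $\{x_n\}$ is a Cauchy sequence.*

*Proof* **Step 1: $d(x_n,Sx_n)\to0$.** This is the usual estimate [23, 19]. Since $\{x_n\}$ is bounded and $S$ is nonexpansive, $M=\sup_n d(u,Sx_n)$ is finite. By Lemma 2.1(ii),

$$
d(x_{n+1},x_n)\le(1-\alpha_n)d(x_n,x_{n-1})+M|\alpha_n-\alpha_{n-1}|\qquad(n\ge2).
$$

Lemma 2.3 and C3 give $d(x_{n+1},x_n)\to0$. Hence, by C1,

$$
d(x_n,Sx_n)\le d(x_n,x_{n+1})+M\alpha_n\to0. \tag{3.1}
$$

**Step 2: $\{x_n\}$ is a Cauchy sequence.** By (3.1), we may put

$$
r=\liminf_{n\to\infty}d(u,x_n)=\liminf_{n\to\infty}d(u,Sx_n).
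$$

Choose a subsequence $\{v_k\}$ of $\{x_n\}$ with $d(u,v_k)\to r$, and define the finite numbers

$$
a_n=\limsup_{k\to\infty}d^2(x_n,v_k).
$$

For every $v\in X$, Lemma 2.1(i) gives

$$
d^2(x_{n+1},v)\le(1-\alpha_n)d^2(Sx_n,v)+\alpha_n\big[d^2(u,v)-(1-\alpha_n)d^2(u,Sx_n)\big]. \tag{3.2}
$$

Take $v=v_k$ and let $k\to\infty$ with $n$ fixed. We have $d(Sx_n,v_k)\le d(x_n,v_k)+d(Sv_k,v_k)$, and the last term tends to $0$ by (3.1). Therefore

$$
a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big[r^2-(1-\alpha_n)d^2(u,Sx_n)\big]. \tag{3.3}
$$

By C1 and the definition of $r$, the bracket has upper limit $0$. Thus $a_n\to0$ by Lemma 2.3. Finally, letting $k\to\infty$ in $d(x_n,x_m)\le d(x_n,v_k)+d(x_m,v_k)$ gives

$$
d(x_n,x_m)\le\sqrt{a_n}+\sqrt{a_m}\to0\qquad(n,m\to\infty).\qquad\square
$$

We now obtain [22, Theorem 3.2], together with a description of the limit.

**Theorem 3.2** *Let $X$ be a complete CAT(0) space, let $T:X\to X$ be nonexpansive, and let $A_1,\dots,A_N:X\to2^{X^*}$ be monotone operators with the range condition. Assume that*

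$$
\Gamma=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(0)\neq\emptyset .
$$

*Let $\lambda>0$ and let $\{\alpha_n\}\subset[0,1]$ satisfy C1–C3. Then, for any $u,x_1\in X$, the sequence $\{x_n\}$ given by (1.2) converges strongly to a point $z\in\Gamma$. Moreover, $z$ is the unique point of $\Gamma$ nearest to $u$.*

*Proof* Put $S=T\circ J_\lambda^N\circ\cdots\circ J_\lambda^1$, so that (1.2) becomes (1.3), and let $p\in\Gamma$. By Lemma 2.2, $S$ is nonexpansive and $Sp=p$. Lemma 2.1(i) therefore gives

$$
d^2(x_{n+1},p)\le(1-\alpha_n)d^2(x_n,p)+\alpha_n\big[d^2(u,p)-(1-\alpha_n)d^2(u,Sx_n)\big]. \tag{3.4}
$$

By induction, $d(x_n,p)\le\max\{d(x_1,p),d(u,p)\}$. Theorem 3.1 and completeness now show that $x_n\to z$ for some $z\in X$, and that $d(z,Sz)=\lim_n d(x_n,Sx_n)=0$.

To see that $z\in\Gamma$, we use the classical argument for compositions (compare [7], [2] and [22, Theorem 3.1]). Put $z_0=z$ and $z_i=J_\lambda^iz_{i-1}$, so that $Tz_N=z$. Applying (2.1) to each resolvent, we get

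$$
d^2(z,p)=d^2(Tz_N,Tp)\le d^2(z_N,p)\le d^2(z,p)-\sum_{i=1}^Nd^2(z_{i-1},z_i).
$$

Hence every $z_i$ equals $z$. So $J_\lambda^iz=z$ for all $i$ and $Tz=z$, which means that $z\in\Gamma$.

Finally, the bracket in (3.4) tends to $d^2(u,p)-d^2(u,z)$. Lemma 2.3 yields

$$
d^2(u,z)+d^2(z,p)\le d^2(u,p).
$$

As $p\in\Gamma$ was arbitrary, this proves the last assertion. □

The theorem of Wittmann and Saejung was not used above, and it follows at once.

**Corollary 3.3** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, let $S:C\to C$ be nonexpansive, and let $u,x_1\in C$. Under C1–C3, the sequence (1.3) is bounded if and only if $F(S)\neq\emptyset$. In that case it converges strongly to the fixed point of $S$ nearest to $u$.*

*Proof* The set $C$ is itself a complete CAT(0) space. If the sequence is bounded, it converges to a fixed point by Theorem 3.1. If $F(S)\ne\emptyset$, apply Theorem 3.2 in $C$ with $T=S$, $N=1$ and $A_1\equiv\{0\}$, whose resolvent is the identity. □

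The choices $N=1$ and $T=I$ in Theorem 3.2 give Corollaries 3.3 and 3.4 of [22], respectively.

**Remark 3.4** In [22], the upper-limit estimate (3.23) is obtained along a subsequence, but it is then applied to the recursion (3.24) for the whole sequence. That passage needs further justification. The issue does not arise here: the index $k$ is eliminated before Lemma 2.3 is used, and our inequality (3.3) holds for every $n$.

## 4 Application and numerical example

### 4.1 Application to minimization problem

Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous on a complete CAT(0) space. Where $f(x)<\infty$, its subdifferential is

$$
\partial f(x)=\{x^*\in X^*: f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle\ \text{for all } y\in X\},
$$

and elsewhere it is empty. The zeros of $\partial f$ are, by definition, the minimizers of $f$. The operator $\partial f$ is monotone and satisfies the range condition [1, 14]. Taking $A_i=\partial f_i$ in Theorem 3.2 thus gives [22, Theorem 4.1], with the limit identified.

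**Theorem 4.1** *Let $X$ be a complete CAT(0) space, let $T:X\to X$ be nonexpansive, and let $f_1,\dots,f_N:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Assume that $\Gamma^*=F(T)\cap\bigcap_{i=1}^N\operatorname{argmin}f_i\ne\emptyset$. Let $J^i_\lambda$ be the resolvent of $\partial f_i$ of order $\lambda>0$, and let $\{\alpha_n\}\subset[0,1]$ satisfy C1–C3. Then, for any $u,x_1\in X$, the sequence (1.2) converges strongly to the point of $\Gamma^*$ nearest to $u$.*

### 4.2 Numerical example

In Euclidean $\mathbb R^3$, identify $[t\overrightarrow{ab}]$ with $t(b-a)$. Take $N=1$, $\lambda=1$, $u=x_1=(1,1,1)$ and

$$
A_1(\xi_1,\xi_2,\xi_3)=(0,0,\xi_3),\qquad T(\xi_1,\xi_2,\xi_3)=(\xi_1,-\xi_2,\xi_3).
$$

Then $S=\operatorname{diag}(1,-1,\tfrac12)$, and $\Gamma$ is the first coordinate axis.

**Case I.** Let $\alpha_n=1/(n+1)$. Then $(n+1)x_{n+1}=u+S(nx_n)$, so

$$
x_n=\Big(1,\ \frac{1-(-1)^n}{2n},\ \frac{2-2^{1-n}}{n}\Big)\to(1,0,0),
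$$

which is the point of $\Gamma$ nearest to $u$. The first three values of $d^2(u,x_n)$ are $0$, $17/16$ and $89/144$. So the distance to the anchor need not be monotone, which is why Step 2 works with its lower limit.

**Case II.** Let $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Conditions C1 and C2 hold, but the second coordinate of $x_n$ is $(-1)^{n+1}$, so the sequence diverges. Thus C3 cannot simply be deleted from Theorem 3.2. The insufficiency of C1 and C2, and this type of example, are due to Suzuki [21].

## References

1. Ahmadi Kakavandi, B., Amini, M.: Duality and subdifferential for convex functions on complete CAT(0) metric spaces. Nonlinear Anal. **73**, 3450–3455 (2010)
2. Ariza-Ruiz, D., López-Acedo, G., Nicolae, A.: The asymptotic behavior of the composition of firmly nonexpansive mappings. J. Optim. Theory Appl. **167**, 409–429 (2015)
3. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
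4. Bai, Y., Li, Y., Yu, J., Liang, J.: Formalization of two fixed-point algorithms in Hilbert spaces. arXiv:2602.17064 (2026)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195–218 (2008)
7. Bruck, R.E., Reich, S.: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, 459–470 (1977)
8. Dinis, B., Pinto, P.: Strong convergence for the alternating Halpern–Mann iteration in CAT(0) spaces. SIAM J. Optim. **33**, 785–815 (2023). arXiv:2112.14525
9. Edelstein, M.: The construction of an asymptotic center with a fixed-point property. Bull. Amer. Math. Soc. **78**, 206–208 (1972)
10. Ferreira, F., Leuştean, L., Pinto, P.: On the removal of weak compactness arguments in proof mining. Adv. Math. **354**, 106728 (2019). arXiv:1810.01508
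11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
12. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)
13. Kamimura, S., Takahashi, W.: Approximating solutions of maximal monotone operators in Hilbert spaces. J. Approx. Theory **106**, 226–240 (2000)
14. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
15. Kohlenbach, U.: On quantitative versions of theorems due to F. E. Browder and R. Wittmann. Adv. Math. **226**, 2764–2795 (2011)
16. Kohlenbach, U., Leuştean, L.: Effective metastability of Halpern iterates in CAT(0) spaces. Adv. Math. **231**, 2526–2556 (2012). arXiv:1107.3215
17. Ranjbar, S., Khatibzadeh, H.: Strong and Δ-convergence to a zero of a monotone operator in CAT(0) spaces. Mediterr. J. Math. **14**, Art. 56 (2017)
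18. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
19. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, Art. ID 471781 (2010)
20. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, 3641–3645 (1997)
21. Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
22. Ugwunnadi, G.C., Izuchukwu, C., Mewomo, O.T.: Strong convergence theorem for monotone inclusion problem in CAT(0) spaces. Afr. Mat. **30**, 151–169 (2019)
23. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
24. Xu, H.K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. (2) **66**, 240–256 (2002)
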